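# On the Price of Logistic Noise for Optimal Recommendation Sets and Choice Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of $k$ items can be offered to a user as a recommendation or posed as a choice query. When the user always selects her best item, Viappiani and Boutilier showed that the same set is optimal for both purposes, and that a greedy algorithm approximates it within a constant factor. Under logistic response noise both statements acquire an additive error, which can exceed the entire value of the optimal set.

We ask what remains of the two statements if no additive error is allowed, and give tight answers for nonnegative utilities. The equivalence nearly survives: using an optimal recommendation set as a query loses a factor $\Theta(\ln\ln k/\ln\ln\ln k)$ in the worst case. The constant-factor algorithm does not survive. For both objectives, the best polynomial-time ratio is $\Theta(\ln k/\ln\ln k)$ under the exponential time hypothesis, and it is attained by a new greedy rule.

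We also determine the cost of doing better. With $n$ items, a ratio $1/\delta+15$ can be obtained in time $n^{O(k^\delta\ln k)}$, up to polynomial factors. Under the same hypothesis, no constant ratio below $1/\delta$ can be obtained in that time.

*Keywords:* preference elicitation, recommender systems, choice queries, mixed multinomial logit, submodularity, hardness of approximation.

## 1. Introduction

Recommender systems rarely know a user's utility function, and so they often display several items at once. The user's selection may end the interaction, or it may serve as evidence for a later recommendation. In the first case the displayed set is judged by its *expected utility of selection* (EUS), and in the second by its *expected posterior utility* (EPU).

Viappiani and Boutilier [17] proved two facts about a user who makes no mistakes. A set that maximizes EUS also maximizes EPU. Moreover, EUS is monotone and submodular, so greedy optimization obtains a fraction $1-1/e$ of the common optimum.

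Real users do make mistakes, and the standard description of their behavior is the logistic (multinomial logit) model. In that model an additional item can distract the user from a better one, and EUS is neither monotone nor submodular.

### 1.1. Additive and Multiplicative Guarantees

The analysis in [17] treats logistic noise as a perturbation. Let $\gamma$ be the parameter of the model, and let $\mathcal L$ be the Lambert function, the inverse of $t\mapsto te^t$ on $[0,\infty)$. Noise costs the user at most
$$\Delta_k=\gamma^{-1}\mathcal L\big((k-1)/e\big).$$
Both facts above then hold up to an additive error $\Delta_k$. This is informative when mistakes are rare. However, for utilities in $[0,1]$ and $\gamma=1$, the resulting greedy guarantee is vacuous for every $k\ge5$.

It is natural to suspect that the additive term comes from the detour through the noiseless model, and that a direct analysis would restore a constant factor. To our knowledge this question has not been studied. We show that the suspicion is false, and identify the factors that take the place of the constant.

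### 1.2. Our Contributions

Our results hold for every $\gamma>0$.

- An optimal recommendation set is within a factor $O(\ln\ln k/\ln\ln\ln k)$ of the optimal query, and this order is exact (Theorem 4).
- A greedy algorithm returns one set that is an $O(\ln k/\ln\ln k)$-approximation for both EUS and EPU (Theorem 6). Noiseless greedy optimization can lose a factor linear in $k$ (Example 1).
- Any large constant ratio $\rho$ can be obtained by enumerating about $k^{1/\rho}$ items at a time, where exhaustive search enumerates $k$ (Theorem 9).
- Both algorithms are essentially optimal under the exponential time hypothesis. Removing the additive term from the greedy guarantee of [17] is NP-hard (Theorem 11).

The following table compares the two response models, with $|I|$ denoting the input size.

| | Noiseless [17, 9] | Logistic |
|---|---|---|
| Factor lost by querying with an optimal recommendation set | $1$ | $\Theta(\ln\ln k/\ln\ln\ln k)$ |
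| Best polynomial-time ratio | $e/(e-1)$ | $\Theta(\ln k/\ln\ln k)$ |
| Time for a large constant ratio $\rho$ | polynomial | $\lvert I\rvert^{k^{1/\rho+O(1/\rho^2)}}$ |

### 1.3. Outline

Section 2 gives the background. Section 3 relates EUS to EPU. Section 4 presents the algorithms and Section 5 the matching lower bounds. We discuss extensions in Section 6 and conclude in Section 7. Two longer proofs appear in the appendices.

## 2. Background

### 2.1. Recommendation Sets and Choice Queries

An instance $I$ consists of a set $X$ of $n$ items, a prior over $m$ user types $w$, a table of utilities $u(x;w)\ge0$, and an integer $k\ge2$. This is the form a belief takes when it is represented by particles. Rescaling the utilities leaves all ratios unchanged, so we set $\gamma=1$. We write $\lambda=\ln k$ and $t_+=\max(t,0)$.

A user of type $w$ selects $x$ from a set $S$ with probability
$$p_S(x;w)=\frac{v(x;w)}{V(S;w)},\qquad v(x;w)=e^{u(x;w)},\qquad V(S;w)=\sum_{x\in S}v(x;w).$$
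Her expected utility is $f(S;w)=\sum_{x\in S}p_S(x;w)\,u(x;w)$.

**Definition 1** *For a set $S$ and a rule $\sigma:S\to X$ that maps responses to final recommendations, let*
$$\mathrm{EUS}(S)=\mathbb E_w f(S;w),\qquad \mathrm{EPU}(S,\sigma)=\mathbb E_w\sum_{x\in S}p_S(x;w)\,u(\sigma(x);w),$$
*and let $\mathrm{EPU}(S)=\max_\sigma \mathrm{EPU}(S,\sigma)$. The maxima over $|S|\le k$ are denoted $\mathrm{EUS}^*$ and $\mathrm{EPU}^*$.*

These are the criteria of [17]. The empty set has value zero. Taking $\sigma$ to be the identity shows that $\mathrm{EUS}(S)\le \mathrm{EPU}(S)$. We write $\mathrm{EU}^*=\max_x\mathbb E_w u(x;w)$.

An algorithm has *ratio* $\rho$ if it returns at most $k$ items whose value is at least $1/\rho$ times the optimum. For a randomized algorithm, this is required in expectation.

### 2.2. Properties of EUS under Logistic Noise

**Observation 1** *For nonempty $S$, we have $f(S;w)\ge\ln\big(V(S;w)/|S|\big)$.*

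**Proof.** Since $u(x;w)=\ln V(S;w)+\ln p_S(x;w)$, the value $f(S;w)$ equals $\ln V(S;w)$ minus the entropy of the selection. That entropy is at most $\ln|S|$. □

Thus the part of a utility that exceeds $\ln|S|$ is safe from noise. We give this part a name.

**Definition 2** *The* discounted maximum *is $D_s(S)=\mathbb E_w\max_{x\in S}(u(x;w)-\ln s)_+$. Let $D^*$ be its largest value over $1\le s\le k$ and $|S|\le s$.*

We use the theorem of Nemhauser, Wolsey and Fisher [14]: for a monotone submodular function that vanishes on the empty set, $s$ greedy steps obtain at least $1-1/e$ times the maximum over sets of size $s$.

**Observation 2** *We have $\mathrm{EU}^*\le D^*\le \mathrm{EUS}^*$. Running the greedy algorithm on each $D_s$ yields a set with $\mathrm{EUS}\ge(1-1/e)D^*$.*

**Proof.** The first inequality is the case $s=1$. Observation 1 and $f\ge0$ give $\mathrm{EUS}(S)\ge D_s(S)$ whenever $|S|\le s$. Finally, each $D_s$ is monotone and submodular. □

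### 2.3. Related Approaches

The noiseless EUS criterion is due to Price and Messinger [15]. It contains maximum coverage as a special case, so the factor $1-1/e$ is optimal unless P = NP [9]. Astudillo et al. [2] carried the connection between recommendations and queries to preferential Bayesian optimization. Their guarantee under logistic noise has the same additive term as that of [17].

Maximizing EUS is a form of assortment optimization under a mixture of logit models. With arbitrary revenues, that problem is NP-hard for two types [16] and hard to approximate within $m^{1-\varepsilon}$ [6]. De Toni et al. [7] prove hardness within $n^{1-\varepsilon}$ for the related task of choosing a set of labels for a fallible expert. Positive results include guarantees that depend on the range of the revenues [3], and linear programming methods for customized assortments [8].

In those problems the payoff of an item is specified separately from its choice weight. Here the payoff is the logarithm of the weight. This link changes the approximability, and the hardness results above do not apply.

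## 3. The Connection between EUS and EPU without Additive Error

In the noiseless model, a query $S$ with rule $\sigma$ is dominated by the recommendation set $\sigma(S)$. Under logistic noise, $\sigma(S)$ may be so large that the user cannot find the item she needs. We therefore use random samples of $\sigma(S)$, at a small number of different sizes.

**Lemma 3 (Query Iteration with Sampling)** *Let $g\ge2$, and let $R\ge1$ be an integer with $g^R\ge\lambda$. Every set $S$ with $|S|\le k$ satisfies*
$$\mathrm{EPU}(S)\le 2g\,\mathrm{EUS}(S)+(2R+3)D^*.$$

**Proof.** Let $j=|S|\ge 1$, and let $\sigma$ be an optimal rule. Fix $w$, and abbreviate $p_x=p_S(x;w)$, $u_x=u(x;w)$ and $u'_x=u(\sigma(x);w)$. Since $V(S;w)\ge j$, we have $p_x\le e^{u_x}/j$. Divide $S$ into classes:

- class $0$ has $u_x\le1$;
- class $i$, for $1\le i<R$, has $g^{i-1}<u_x\le g^i$;
- class $R$ has $u_x>g^{R-1}$.

Class $0$ contributes at most $(e/j)\sum_{x\in S}u'_x$ to $\sum_xp_xu'_x$. The expectation of this over $w$ is at most $e\,\mathrm{EU}^*\le3D^*$.

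For $i\ge1$, let $s_i=\min(j,\lceil\exp(g^i)\rceil)$, so that $s_R=j$. An item of class $i$ has $p_x\le s_i/j$ and $\ln s_i\le2g^i\le2gu_x$. Hence
$$u'_x\le 2g\,u_x+(u'_x-\ln s_i)_+ .$$
Over all classes together, the first term contributes at most $2g\,\mathrm{EUS}(S)$ in expectation.

To bound the second term, fix $i$. Let $\pi_t$ be the fraction of $x\in S$ with $(u'_x-\ln s_i)_+>t$. Let $Q$ consist of $s_i$ independent uniform draws from $S$. Then
$$\sum_{x\text{ in class }i}p_x(u'_x-\ln s_i)_+\le\int_0^\infty\!\min(1,s_i\pi_t)\,dt\le2\int_0^\infty\!\big(1-(1-\pi_t)^{s_i}\big)dt=2\,\mathbb E_Q\max_{x\in Q}(u'_x-\ln s_i)_+ .$$
The distribution of $Q$ does not depend on $w$. The expectation over $w$ is therefore at most $2\,\mathbb E_QD_{s_i}(\sigma(Q))\le2D^*$. Summing over $i$ completes the proof. □

**Theorem 4** *Let $S^*$ denote an optimal recommendation set, and let $R\ge2$ be an integer.*

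- *(a) If $\ln k\le R^R$, every instance satisfies $\mathrm{EPU}^*\le(4R+3)\,\mathrm{EUS}^*\le(4R+3)\,\mathrm{EPU}(S^*)$.*
- *(b) If $\ln k\ge4R^R$, there is an instance in which $S^*$ is unique and $\mathrm{EPU}^*\ge(R/60)\,\mathrm{EPU}(S^*)$.*

*Consequently, the worst-case values of $\mathrm{EPU}^*/\mathrm{EUS}^*$ and $\mathrm{EPU}^*/\mathrm{EPU}(S^*)$ are both $\Theta(\ln\ln k/\ln\ln\ln k)$.*

**Proof.** Part (a) is Lemma 3 with $g=R$, combined with $D^*\le \mathrm{EUS}^*$. Part (b) is proved in Appendix A. The last statement follows because $R^R=\Theta(\ln k)$ has solution $R\sim\ln\ln k/\ln\ln\ln k$. □

## 4. Algorithms

### 4.1. Greedy Optimization

Although EUS is not submodular, on sets of a given size it has a good submodular lower bound. The Lambert function appears again, this time as part of the objective.

**Definition 3** *For $1\le j\le k$, the* Lambert score *of a set $S$ is*
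$$G_j(S)=\mathbb E_w\,\mathcal L\Big(\frac1j\sum_{x\in S}u(x;w)\,e^{u(x;w)}\Big).$$

Since $\mathcal L$ is increasing and concave, $G_j$ is monotone and submodular. Define
$$\kappa=1+\frac{\lambda}{\mathcal L(\lambda)}=(1+o(1))\frac{\ln k}{\ln\ln k}.$$
This number is below $3.6$ for $k\le10$, and below $5.6$ for $k\le1000$.

**Lemma 5** *If $|S|=j\le k$, then $G_j(S)\le \mathrm{EUS}(S)\le\kappa\,G_j(S)$.*

**Proof.** Fix $w$, and put $f=f(S;w)$ and $Z=V(S;w)/j$. The argument of $\mathcal L$ in Definition 3 equals $fZ$. Observation 1 gives $Z\le e^f$, so $\mathcal L(fZ)\le f$.

For the other direction, let $f_0=\lambda+\mathcal L(\lambda)$, so that $1/\kappa=\mathcal L(\lambda)/f_0$. If $f\le f_0$, then $Z\ge1$ and concavity give
$$\mathcal L(fZ)\ge\mathcal L(f)\ge f\,\mathcal L(f_0)/f_0\ge f/\kappa .$$
Suppose that $f>f_0$. Some item of $S$ has utility at least $f$, so $Z\ge e^{f-\lambda}$. Then $fZ\ge(f-\lambda)e^{f-\lambda}$, and
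$$\mathcal L(fZ)\ge f-\lambda\ge f(1-\lambda/f_0)=f/\kappa. \qquad\square$$

The *Lambert greedy algorithm* considers each $j\le\min(k,n)$. It builds one set of exactly $j$ items greedily for $G_j$ and another for $D_j$. Among all these sets it returns the one with the highest EUS. By maintaining a running sum or maximum for each type, it uses $O(k^2nm)$ arithmetic operations and function evaluations. This is the bound given in [17] for noiseless greedy optimization.

**Theorem 6** *Let $R=\max(1,\lceil\log_2\lambda\rceil)$. The set $S$ returned by the Lambert greedy algorithm satisfies*
$$\mathrm{EUS}(S)\ge\frac{1-1/e}{\kappa}\,\mathrm{EUS}^*\qquad\text{and}\qquad \mathrm{EPU}(S)\ge\frac{1-1/e}{4\kappa+2R+3}\,\mathrm{EPU}^*.$$
*Both ratios are $O(\ln k/\ln\ln k)$.*

**Proof.** Take $j=|S^*|$. Lemma 5 and the greedy bound give
$$\mathrm{EUS}(S)\ge(1-1/e)\,G_j(S^*)\ge(1-1/e)\,\mathrm{EUS}^*/\kappa .$$
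Observation 2 gives $\mathrm{EUS}(S)\ge(1-1/e)D^*$. Lemma 3 with $g=2$ gives $\mathrm{EPU}^*\le4\,\mathrm{EUS}^*+(2R+3)D^*$. Combining these with $\mathrm{EPU}(S)\ge \mathrm{EUS}(S)$ proves the second bound. □

### 4.2. Illustration

**Example 1** Let $k\ge16$. There are $2k$ types, each of which values one item of its own and nothing else. Each of $k$ *mild* types has utility $1$ and probability $q$. Each of $k$ *keen* types has utility $\lambda$ and probability $q/(2\lambda)$. The number $q$ normalizes the prior.

Without noise, a mild item adds $q$ to EUS and a keen item adds $q/2$. Noiseless optimization, greedy or exact, therefore selects the mild items. Under logistic noise, any $j$ of these items have value $jqe/(e+j-1)\le eq$, so stopping early does not help.

The keen items together have value $(kq/2)\cdot k/(2k-1)\ge kq/4$, which is larger by a factor of at least $k/(4e)$. Greedy optimization of $G_k$ finds them. A keen item adds $q\mathcal L(\lambda)/(2\lambda)\ge q/(2\lambda)$ to the score, while a mild item adds at most $qe/k$, which is smaller.

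### 4.3. Sampling and Linear Programming

The Lambert score ignores the denominator $V(S;w)$, and this is the source of its loss. We now estimate the denominator by guessing a small sample of the optimal set, in the spirit of the exhaustive sampling method of Arora, Karger and Karpinski [1]. A sample of about $k^\delta$ items measures the distraction caused by items of weight at most $k^\delta$. Heavier items may escape the sample, but a user who selects one receives utility at least $\delta\lambda$.

Fix $\delta\in(0,1]$, and define
$$K=k^\delta,\qquad s=\lceil64K\lambda\rceil,\qquad \bar v=\min(v,K),\qquad r=\min(u,\lambda).$$
We treat both objectives together. Let VAL denote EUS or EPU, with optimum OPT. The *allowed pairs* $(x,x')$ are those with $x'=x$ for EUS, and all pairs of items for EPU.

A *guess* consists of an integer $j$ with $s<j\le\min(k,n)$ and a sequence $Q\in X^s$. It determines the numbers
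$$B_w=\frac{2j}{s}\sum_{x\in Q}\bar v(x;w)\ \ge\ 2j .$$
We introduce a variable $y_{xx'}\ge0$ for each allowed pair, subject to $y_x:=\sum_{x'}y_{xx'}\le1$ and $\sum_xy_x=j$. Let
$$a_w=\sum_{x,x'}y_{xx'}\min\Big(1,\frac{v(x;w)}{B_w}\Big)r(x';w),\qquad b_w=\sum_xy_x\frac{\bar v(x;w)}{B_w},$$
$$\Phi(y)=\mathbb E_w\big[\min(\lambda,4a_w)-\lambda(b_w-1)_+\big].$$
The function $\Phi$ is concave and piecewise linear, so it can be maximized by linear programming. The algorithm is as follows.

1. Evaluate every set of at most $\min(s,k)$ items, and the set of Observation 2.
2. For each guess, maximize $\Phi$. Form a set by including each item $x$ independently with probability $y_x/2$. Evaluate this set if it has at most $k$ items.
3. Return the evaluated set with the highest VAL.

**Lemma 7 (Rounding)** *For every guess and every feasible $y$, the random set $S$ of step 2 satisfies*
$$(1/\delta+12)\ \mathbb E\big[\mathrm{VAL}(S)\,\mathbf 1\{|S|\le k\}\big]\ \ge\ (1-k^{-7})\,\Phi(y).$$

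**Proof.** For each included $x$, independently set $\sigma(x)=x'$ with probability $y_{xx'}/y_x$. Fix $w$ and omit it from the notation. Call $x$ *light* if $v(x)\le K$, and *heavy* otherwise. Define
$$t=\mathbb E\sum_{x\in S}p_S(x)\,r(\sigma(x)),\qquad q=\mathbb E\sum_{x\in S\text{ heavy}}p_S(x),\qquad \omega=\mathbb E\frac{B}{B+V(S)} .$$

If $x\in S$, then $p_S(x)\ge\min(v(x),B)/(B+V(S\setminus\{x\}))$. The set $S\setminus\{x\}$ is independent of the random choices made for $x$, and its weight is at most $V(S)$. It follows that
$$t\ge a\,\omega/2. \tag{1}$$

Let $V^-(S)$ be the weight of the light items in $S$. For every $S$, including the empty set,
$$1-\sum_{x\in S\text{ heavy}}p_S(x)\le\frac{B+V^-(S)}{B+V(S)} .$$
Conditioning on $x\in S$ can only decrease the expectation of $1/(B+V(S))$. Expanding $V^-(S)$ item by item therefore gives
$$1-q\le(1+b/2)\,\omega. \tag{2}$$
By (1) and (2), $t\ge(1-q)\,a/(2+b)$. Hence
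$$12t+\lambda q\ \ge\ \min\Big(\lambda,\frac{12a}{2+b}\Big)\ \ge\ \min(\lambda,4a)\min\Big(1,\frac3{2+b}\Big)\ \ge\ \min(\lambda,4a)-\lambda(b-1)_+ .$$

A heavy item has utility above $\delta\lambda$, so $\lambda q\le\mathbb E f(S)/\delta$. Let
$$Y=12\,\mathrm{EPU}(S,\sigma)+\mathrm{EUS}(S)/\delta .$$
Averaging over $w$ shows that $\mathbb EY\ge\Phi(y)$. Also $Y\le(1/\delta+12)\mathrm{VAL}(S)$, since $\sigma$ is the identity when VAL is EUS.

It remains to account for oversized sets. We use Harris's inequality [10]: two nonincreasing functions of independent Boolean variables have nonnegative covariance. The expectation $\mathbb EY$ is a nonnegative combination of the terms $\mathbb E\,p_{S\cup\{x\}}(x;w)$. The expectation $\mathbb E[Y\mathbf 1\{|S|\le k\}]$ is the same combination of the terms
$$\mathbb E\big[p_{S\cup\{x\}}(x;w)\,\mathbf 1\{|S\cup\{x\}|\le k\}\big].$$
Both factors are nonincreasing in $S$. Since $\mathbb E|S|=j/2$, the Chernoff bound shows that the indicator vanishes with probability at most $\Pr(|S|\ge j)\le e^{-j/6}\le k^{-7}$. Each term thus keeps at least a fraction $1-k^{-7}$ of its value. □

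**Lemma 8 (Relaxation)** *If some optimal set has more than $s$ items, then some guess has a feasible $y$ with $\Phi(y)\ge(1-k^{-5})\mathrm{OPT}-D^*$.*

**Proof.** Let $S^\circ$ be such a set, with size $j$ and optimal rule $\sigma$ (the identity for EUS). Let $y$ be the indicator of the pairs $(x,\sigma(x))$ with $x\in S^\circ$. Put
$$T_w=\sum_{x\in S^\circ}p_{S^\circ}(x;w)\,r(\sigma(x);w).$$
Since $u=r+(u-\lambda)_+$, we have $\mathrm{OPT}-D^*\le\mathbb E_wT_w\le \mathrm{OPT}$.

Draw the entries of $Q$ independently and uniformly from $S^\circ$. Then $B_w/2$ is an unbiased estimate of $\bar V_w=\sum_{x\in S^\circ}\bar v(x;w)$. Call $w$ *good* if $\bar V_w\le B_w\le4\bar V_w$. The variables $\bar v(x;w)/K$ for $x\in Q$ lie in $[0,1]$, and their sum has mean at least $s/K\ge64\lambda$. By the Chernoff bounds, each $w$ fails to be good with probability at most $2e^{-8\lambda}\le k^{-7}$.

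If $w$ is good, then $b_w\le1$ and $p_{S^\circ}(x;w)\le4\min(1,v(x;w)/B_w)$. Its term in $\Phi(y)$ is $\min(\lambda,4a_w)\ge T_w$.

For every $w$, we have $b_w=\bar V_w/B_w\le K/2$. If $b_w>1$, then $V(S^\circ;w)>2j$, and Observation 1 gives $f(S^\circ;w)>\ln2>1/2$. Thus the penalty $\lambda(b_w-1)_+$ never exceeds $\lambda Kf(S^\circ;w)$.

Combining these cases, and using $\mathrm{EUS}(S^\circ)\le \mathrm{OPT}$,
$$\mathbb E_Q\Phi(y)\ge \mathrm{OPT}-D^*-k^{-7}(1+\lambda K)\,\mathrm{OPT}.$$
Finally, $1+\lambda K\le k^2$. □

**Theorem 9** *For every $\delta\in(0,1]$ and either objective, the algorithm has ratio $1/\delta+15$ and runs in time $n^{O(k^\delta\ln k)}\,|I|^{O(1)}$.*

**Proof.** Let ALG be the expected value of the output. If an optimal set has at most $s$ items, step 1 finds it. If $1/\delta>k$, the best single item suffices, since $\mathrm{OPT}\le k\,\mathrm{EU}^*$. Otherwise, Lemmas 7 and 8 and the bound $D^*\le1.6\,\mathrm{ALG}$ give
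$$(1-k^{-5})(1-k^{-7})\,\mathrm{OPT}\le(1/\delta+13.6)\,\mathrm{ALG}.$$
The product on the left is at least $1-1.25k^{-5}$. Moreover, $1.25k^{-5}(1/\delta+15)\le1.25k^{-5}(k+15)<1$. The ratio follows, with enough slack to absorb rounding the real coefficients to polynomially many bits.

There are at most $n^{s+1}$ guesses, and each requires one linear program of polynomial size. □

## 5. Matching Lower Bounds

### 5.1. Label Cover

A *label cover* instance $\Gamma$ is a bipartite graph with edge set $E$ and no isolated vertices, together with two alphabets $\Sigma,\Sigma'$ and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling assigns elements of $\Sigma$ to left vertices and elements of $\Sigma'$ to right vertices. It satisfies $e$ if $\pi_e$ sends the left label to the right label. The largest fraction of edges satisfied by a labeling is $\mathrm{val}(\Gamma)$.

The exponential time hypothesis (ETH) states that 3SAT cannot be solved in time subexponential in the number of variables, or equivalently of clauses [11]. Gap-ETH makes the same assertion, for some $\varepsilon>0$, about distinguishing satisfiable formulas from those that are not $(1-\varepsilon)$-satisfiable. We assume the versions for randomized algorithms, and use two known results.

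**Fact A** (Moshkovitz and Raz [13]) *Let $\varepsilon>0$, possibly depending on $z$. A 3SAT formula with $z$ clauses can be reduced to an instance $\Gamma$ with at most $z^{1+o(1)}\mathrm{poly}(1/\varepsilon)$ edges and alphabets of size at most $\exp(\mathrm{poly}(1/\varepsilon))$, in time polynomial in these bounds. Its value is $1$ if the formula is satisfiable, and at most $\varepsilon$ otherwise.*

**Fact B** (Manurangsi [12, Theorems 1 and 9]) *Assume Gap-ETH. For every constant $\varepsilon>0$ and every function $T$, no algorithm running in time $T(N)|\Gamma|^{o(N)}$ distinguishes value $1$ from value at most $\varepsilon$ on biregular instances with $N$ left vertices.*

### 5.2. The Reduction

In our instances, each user wants an item from one particular slot. Slots can be filled with differently labeled items, and inconsistent labels distract other users. Many slots share a vertex, so the distractors are numerous and can succeed even though each has low utility.

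The reduction has three parameters:

- a positive integer $N$ such that $N\deg(c)/|E|$ is an integer for every left vertex $c$;
- a number $\eta\in\{1/8,1/16,\dots\}$;
- an integer $M\ge12\eta^{-5}$.

One may always take $N=|E|$. In a biregular instance, one may take $N$ to be the number of left vertices. Set
$$k=NM,\qquad d=\eta^{-3},\qquad h=\lceil\ln(k/\eta)\rceil,\qquad \ell=\lceil\ln(12N\eta^{-6})\rceil\le h .$$

*Items.* Each left vertex $c$ has $M_c=k\deg(c)/|E|\ge M$ *slots* $(c,i)$, giving $k$ slots in total. There is an item $(c,i,a)$ for each slot and each $a\in\Sigma$.

*Types.* A random user is generated as follows.

1. Draw a uniform edge $e_1$. Draw $e_2,\dots,e_d$ independently and uniformly among the edges with the same right endpoint. Let $c_t$ be the left endpoint of $e_t$.
2. Independently draw sets $F\subseteq\Sigma$ and $F'\subseteq\Sigma'$. In each set, labels are included with probability $\eta$, pairwise independently.
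3. Draw $i$ uniformly from $\{1,\dots,M_{c_1}\}$. The user's *own slot* is $(c_1,i)$, which is uniform among all $k$ slots.

For step 2, encode labels as distinct binary vectors, and take the zero set of a uniformly random affine map over $\mathbb F_2$ with $\log_2(1/\eta)$ output bits.

*Utilities.* A pair $(c,a)$ is *marked* if $c=c_1$ and $a\in F$, or if $c=c_t$ and $\pi_{e_t}(a)\in F'$ for some $t$. Items in the user's own slot have utility $h$. Any other item $(c,i',a)$ has utility $\ell$ if $(c,a)$ is marked, and $0$ otherwise.

The instance can be written down in time $(k|\Gamma|^d)^{O(1)}$.

**Lemma 10** *If $\mathrm{val}(\Gamma)=1$, then $\mathrm{EUS}^*\ge(1-3\eta)h$. If $\mathrm{val}(\Gamma)\le\eta^7$, then $\mathrm{EPU}^*\le\ell+8\eta h$.*

**Proof.** Given a labeling that satisfies all edges, fill each slot with the item carrying the label of its vertex. A selected item can have a marked pair only if the label of $c_1$ is in $F$, or the label of the common right endpoint is in $F'$. This has probability at most $2\eta$.

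In all other cases, the user sees one item of utility $h$ and $k-1$ items of utility $0$. She selects the former with probability at least $1-\eta$. This proves the first statement. The second is proved in Appendix B. □

Since $\mathrm{EUS}^*\le \mathrm{EPU}^*$, the gap applies to both objectives.

### 5.3. Consequences

**Theorem 11** *The following statements hold for each of EUS and EPU.*

- *(a) Let $0\le\beta<\alpha\le1$ be constants. It is NP-hard to find a set of value at least $\alpha\,\mathrm{OPT}-\beta\Delta_k$. In particular, every constant ratio is NP-hard.*
- *(b) Under ETH, no polynomial-time algorithm has ratio $o(\ln k/\ln\ln k)$.*
- *(c) Let $\rho>1$ and $0<\delta<1/\rho$. Under ETH, no algorithm with ratio $\rho$ runs in time $|I|^{O(k^\delta)}$. Under Gap-ETH, none runs in time $T(k)\,|I|^{O(k^\delta)}$, for any function $T$.*

**Proof.** In each part, we run the supposed algorithm on the instance of Section 5.2 and evaluate its output. When $\mathrm{val}(\Gamma)=1$, the expected value of the output will exceed the upper bound of Lemma 10 by at least $\eta h$. Values never exceed $h$, so $O(1/\eta)$ repetitions suffice for a randomized algorithm.

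For (a) and (b), use Fact A with $\varepsilon=\eta^7$. Take $N=|E|$ and $M=(12N\eta^{-6})^{1/\eta}$. Then $\ell\le\eta\ln M+1\le2\eta h$. The two cases of Lemma 10 become
$$\mathrm{OPT}\ge(1-3\eta)h\qquad\text{and}\qquad \mathrm{OPT}\le10\eta h. \tag{3}$$

(a) We have $\Delta_k\le\ln k\le h$. Choose a constant $\eta$ with $\alpha(1-3\eta)-\beta\ge11\eta$. The reduction takes polynomial time, and a set with the stated value distinguishes the cases in (3).

(b) Choose $1/\eta$ between $z^{\tau}$ and $2z^{\tau}$, for a small constant $\tau>0$. The instance has size $\exp(\mathrm{poly}(1/\eta)\ln z)$. For suitable $\tau$ and large $z$, this is at most $\exp(z^{1/2})$.

Moreover, $1/\eta\le\ln k=O(\eta^{-1}\ln z)$. Hence $\ln\ln k\ge\tau\ln z$, and $\ln k/\ln\ln k=O(1/\eta)$. A ratio $o(\ln k/\ln\ln k)$ therefore distinguishes the cases in (3). This solves 3SAT in time $\exp(O(z^{1/2}))$.

(c) Choose constants $\delta'$ and $\eta$ with
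$$\delta<\delta'<1/\rho,\qquad (1-3\eta)/\rho\ge\delta'+10\eta .$$
Take $M=\lceil N^{1/\delta'-1}\rceil$. Instances with bounded $N$ can be solved by enumerating the left labels, so assume that $N$ is large. Then $M\ge12\eta^{-5}$ and $\ell\le(\delta'+\eta)h$. The upper bound of Lemma 10 is at most $(\delta'+9\eta)h$, so ratio $\rho$ distinguishes the two cases.

Here $|I|=|\Gamma|^{O(1)}$ and $k^\delta=O(N^{\delta/\delta'})$. With Fact A and $N=|E|$, we would solve 3SAT in time $\exp(z^{\delta/\delta'+o(1)})$, contradicting ETH. With $N$ equal to the number of left vertices of a biregular instance, the running time has the form $T'(N)|\Gamma|^{o(N)}$, contradicting Fact B. □

The condition $\beta<\alpha$ in (a) cannot be relaxed. Theorem 30 of [17] gives $f(S;w)\ge\max_{x\in S}u(x;w)-\Delta_k$. Greedy optimization of $\mathbb E_w\max_{x\in S}(u(x;w)-\Delta_k)_+$ therefore attains $\alpha=\beta=1-1/e$ for both objectives, since the noiseless optimum is at least $\mathrm{EPU}^*$.

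Theorems 9 and 11(c) together locate the exponent needed for a given ratio.

**Corollary 12** *Let $\delta^*(\rho)$ be the infimum of the $\delta$ for which ratio $\rho$ can be obtained in time $|I|^{O(k^\delta)}$. Under ETH, for either objective and every $\rho\ge16$,*
$$\frac1\rho\ \le\ \delta^*(\rho)\ \le\ \frac1{\rho-15}.$$

The Gap-ETH statement addresses the regime emphasized in [17], where $k$ is fixed and the catalog is large. Even there, the degree of the polynomial must grow as a power of $k$.

## 6. Future Directions, Extensions and Related Work

As in [17], our ratios depend on the zero of the utility scale. They are strongest when each type's worst item is given utility zero, which does not alter her choices. Our algorithmic guarantees do not cover the value of information $\mathrm{EPU}(S)-\mathrm{EU}^*$, whose approximability remains to be determined.

The hard instances use linear utilities only in the sense that any table does, with one attribute per type. Models with few attributes may be easier. We have not evaluated the algorithms empirically. The Lambert score is the natural candidate for such a study, since the constants in Theorem 9 make that algorithm of mainly theoretical interest.

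Tradeoffs between running time and approximation are known for set cover [5] and for independent set and pricing problems [4]. Using distractors to encode conflicts goes back to the logit hardness proofs of [6, 7], and testing several edges at one right vertex follows Feige [9]. The additional difficulty here is that a distractor itself gives utility to the user. The multiplicity $M$ controls how much, and this is what produces the exponent $1/\rho$.

## 7. Conclusions

We have examined the two guarantees of the noiseless theory under logistic responses, without additive error. An optimal recommendation set remains close to an optimal query, losing a factor $\Theta(\ln\ln k/\ln\ln\ln k)$ in the worst case. The computational cost of noise is larger. Under ETH, polynomial time allows a ratio of $\Theta(\ln k/\ln\ln k)$ and no better, while a large constant ratio $\rho$ requires an exponent of about $k^{1/\rho}$. The additive term in the greedy guarantee of Viappiani and Boutilier therefore reflects a real computational barrier.

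## Appendix A. A Query That Outperforms Every Recommendation Set

We prove Theorem 4(b). The instance has $R$ populations. Each needs a recommendation set of a different size, but a single query serves all of them.

**Proof.** Let $\varepsilon=1/100$. Put $c_i=R^{i+1}$ for $0\le i\le R$, and $n_i=16^{c_{i-1}}$ for $1\le i\le R+1$. Each $n_i$ properly divides the next, and $e^{c_i}\le n_{i+1}$.

For $1\le i\le R$, population $i$ consists of $n_i$ equally likely types, with total probability $\varepsilon/c_i$. Each such type has its own items:

- one *target*, with utility $c_i$;
- $n_R/n_i$ *probes*, with utility $4c_{i-1}$.

The remaining probability $P_0\ge0.99$ belongs to a type $w_0$. This type values a further item $x_0$ at $30\varepsilon/P_0<\ln2$. All other utilities are zero.

*A good query.* Display all $Rn_R\le\exp(4R^R)\le k$ probes. After the response, recommend the target of the selected probe's owner. Since $e^{4c_{i-1}}\ge Rn_i$, a type's own probes have total weight at least $Rn_R$. She therefore selects one of them with probability at least $1/2$. Each population contributes at least $\varepsilon/2$, and $\mathrm{EPU}^*\ge R\varepsilon/2$.

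*Recommendation sets.* Let $S$ have $j\ge1$ items. Selections of probes contribute at most $\sum_i(\varepsilon/c_i)\,4c_{i-1}=4\varepsilon$ to $\mathrm{EUS}(S)$.

In population $i$, at most a fraction $j/n_i$ of the types have their target in $S$. Each selects it with probability at most $e^{c_i}/j\le n_{i+1}/j$. Targets thus contribute at most
$$\varepsilon\sum_{i=1}^R\min\Big(1,\frac j{n_i},\frac{n_{i+1}}j\Big)\le5\varepsilon .$$
Indeed, the terms with $n_i>j$ sum to at most $2$, as do the terms with $n_{i+1}\le j$, and at most one term remains.

The type $w_0$ contributes $30\varepsilon$ if $S=\{x_0\}$. For any other set it contributes at most $20\varepsilon$, since it selects $x_0$ with probability at most $2/3$. Every other set therefore has $\mathrm{EUS}\le29\varepsilon$, and $S^*=\{x_0\}$ is the unique optimum.

A singleton query conveys no information, so $\mathrm{EPU}(S^*)=\mathrm{EU}^*=30\varepsilon$. The ratio is at least $R/60$. □

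## Appendix B. Soundness of the Reduction

We prove the second statement of Lemma 10.

**Proof.** Assume that $\mathrm{val}(\Gamma)\le\eta^7$. Fix a nonempty set $S$ with $|S|\le k$ and a rule $\sigma$. Put $\zeta=\eta^3/4$.

Let $y(c,a)$ be the fraction of the slots $(c,i)$ for which $(c,i,a)\in S$, and let $\mu(c)=\sum_ay(c,a)$. Call $c$ *decided* if some label $a_c$ has $y(c,a_c)\ge\zeta$, and fix such a label. For undecided vertices, choose $a_c$ arbitrarily.

For a random user, let $\nu$ be the number of items of $S$ in her own slot. Let $\varphi$ be the sum of $y(c,a)$ over the marked pairs.

*Step 1: except with probability $6\eta$, either $\nu=0$, or both $\nu\le1/\eta$ and $\varphi\ge\zeta$.* Every failure belongs to one of four events.

(i) *$\nu>1/\eta$.* Since $\mathbb E\nu=|S|/k\le1$, this has probability at most $\eta$.

(ii) *$\nu\ge1$ and $\mu(c_1)<\eta$.* Since $\mathbb E[\nu\mid c_1]=\mu(c_1)$, this has probability at most $\eta$.

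(iii) *$c_1$ is undecided, $\mu(c_1)\ge\eta$, and $\varphi<\zeta$.* Condition on such a vertex $c_1$, and write $\mu=\mu(c_1)$. The sum $\sum_{a\in F}y(c_1,a)$ is at most $\varphi$. It has mean $\eta\mu\ge2\zeta$ and, by pairwise independence, variance at most $\eta\zeta\mu$. By Chebyshev's inequality, it falls below half its mean with probability at most $4\zeta/(\eta\mu)\le\eta$.

(iv) *$c_1$ is decided and $\varphi<\zeta$.* Let $J=\{t:c_t\text{ is decided}\}$. Given the right endpoint, the edges $e_1,\dots,e_d$ are independent and identically distributed. Hence
$$\Pr(1\in J,\ |J|\le\eta d)=\mathbb E\Big[\frac{|J|}d\,\mathbf 1\{|J|\le\eta d\}\Big]\le\eta .$$

Write $b_t=\pi_{e_t}(a_{c_t})$. Consider the random labeling that gives each left vertex $c$ the label $a_c$, and gives each right vertex the label projected along a uniformly chosen incident edge. For $t\ne t'$, its expected fraction of satisfied edges is exactly $\Pr(b_t=b_{t'})$. This probability is therefore at most $\eta^7$. So all the $b_t$ are distinct, except with probability $d^2\eta^7=\eta$.

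Outside these two exceptions, the set $\{b_t:t\in J\}$ has more than $\eta d=\eta^{-2}$ elements. The size of its intersection with $F'$ has mean at least $1/\eta$, and variance at most its mean. The intersection is thus empty with probability at most $\eta$. If it is nonempty, some decided vertex $c$ has $(c,a_c)$ marked, and $\varphi\ge\zeta$. Event (iv) therefore has probability at most $3\eta$.

*Step 2: the user selects an item from her own slot with probability at most $7\eta$.* Suppose that $\nu\le1/\eta$ and $\varphi\ge\zeta$. Then $S$ contains at least $M\zeta$ items with marked pairs, and each has utility at least $\ell$. The probability of selecting from her own slot is at most
$$\frac{\eta^{-1}\exp(h)}{M\zeta\exp(\ell)}\le\frac{3NM\eta^{-2}}{M\cdot(\eta^3/4)\cdot12N\eta^{-6}}=\eta .$$
Together with Step 1, this proves the claim.

*Step 3: other responses do not reveal the slot.* Condition on the edges and on $F$ and $F'$. Let $p^0$ be the choice distribution on $S$ of an auxiliary user who has utility $\ell$ for every item with a marked pair and $0$ for all others. This distribution does not depend on the index $i$.

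The true utilities are at least the auxiliary ones, and the two agree outside the user's own slot. Hence every $x$ outside that slot is selected with probability at most $p^0(x)$. For each $x$, the item $\sigma(x)$ lies in the slot $(c_1,i)$ for at most one value of $i$. The probability that the selected $x$ lies outside her slot while $\sigma(x)$ lies inside it is therefore at most
$$\sum_{x\in S}p^0(x)/M_{c_1}\le1/M\le\eta .$$

By Steps 2 and 3, the final recommendation lies in the user's own slot with probability at most $8\eta$. Its utility is $h$ in that case and at most $\ell$ otherwise. Thus $\mathrm{EPU}(S,\sigma)\le\ell+8\eta h$. □
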